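\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Eq}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\per}{\operatorname{per}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{df}{Definition}

\begin{document}

\title[Max-plus equilibria and Nash equilibria]{Max-plus equilibria and Nash equilibria of random two-player games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare equilibria under uncertainty for max-plus payoff with ordinary Nash equilibria in $n\times n$ games whose payoffs $p$ are independent standard exponential variables. The two notions are linked by Maslov dequantization, that is, by the ordinary game with utilities $e^{p/h}$, $0<h<1$. We prove that with probability at least $1-Ch^2$, where $C$ is an absolute constant, the two sets of equilibria are in a support preserving bijection. For fixed $h$ and $n\to\infty$, the expected number of Nash equilibria is asymptotic to an explicit multiple of $n^{1/2}$ if $h<1/2$ and of $n^{2/3}$ if $h=1/2$, and it is exponential if $1/2<h<1$. For $h<1/2$ the numbers of Nash and max-plus equilibria agree up to a factor bounded in probability, and their logarithms obey a central limit theorem.
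\end{abstract}

\maketitle

\section{Introduction}

Several versions of equilibrium theory do without additive probabilities. Dow and Werlang \cite{DW} described beliefs by capacities, Kozhan and Zarichnyi \cite{KZ} used capacities as mixed strategies, and Briec and Horvath \cite{BH} replaced linear convexity by an idempotent one. Recently Radul \cite{R} evaluated payoffs by the max-plus integral and proved that every continuous game on compacta has an equilibrium under uncertainty in possibility capacities. We call it a max-plus equilibrium.

It is natural to ask whether such equilibria tell us anything about the Nash equilibria of ordinary games. Idempotent mathematics suggests a link, the Maslov dequantization \cite{Li}. The max-plus integral of $p$ is a limit, as $h\to0$, of the expressions $h\ln\int e^{p/h}\,d\sigma$, and these are the certainty equivalents of a risk seeking player with utility $e^{p/h}$.

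For a fixed two-player game this limit is well understood. Weinstein \cite{W} described the limits of Nash equilibria of generic games under extreme risk attitudes. Allamigeon, Gaubert and Meunier \cite{AGM} studied tropical Nash equilibria, which for finite two-player games are the max-plus equilibria. They showed that tropical and classical equilibria have the same supports under a dominance condition. For an $n\times n$ game their explicit criterion \cite[Proposition 1.5]{AGM} asks that the utility of each pure best response be $n-1$ times that of every alternative. For independent standard exponential payoffs this has probability $(n-1)^{-2nh}$, so it requires $h=O(1/(n\ln n))$.

There is a good reason to expect the link to break when $h$ is fixed and the game is large. Max-plus equilibria are unions of best response cycles, and a random game has few such cycles (see \cite{PT}, \cite{KLZ} for the best response structure of random games). The mean number of max-plus equilibria is only about $\frac12\sqrt{\pi n}$. On the other hand, McLennan and Berg \cite{MB} proved that a Gaussian $n\times n$ game has on average $e^{(0.28\ldots+o(1))n}$ Nash equilibria.

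In this paper we show that the link survives, and we find the value of $h$ at which it fails in the mean. We work throughout with two-player $n\times n$ games with independent standard exponential payoffs and with $0<h<1$. Thus the utilities $e^{p/h}$ are Pareto variables with tail index $h$. Let $\Eq_0$ and $\Eq_h$ be the sets of supports of max-plus and of Nash equilibria. We prove that $\Pp(\Eq_h\ne\Eq_0)\le Ch^2$ for all $n$ (Theorem~\ref{unif}). Our main result (Theorem~\ref{mean}) states that, for fixed $h$ and $n\to\infty$,
$$
\E|\Eq_h|\ \begin{cases}
\sim\dfrac{\sqrt{\pi\,\Gamma(1-2h)}}{2\,\Gamma(1-h)}\;n^{1/2},&0<h<1/2,\\[3mm]
\sim\Gamma(4/3)\,(3/\pi)^{1/3}\,n^{2/3},&h=1/2,\\[1mm]
\ge e^{c(h)n}\ \text{ with } c(h)>0,&1/2<h<1.
\end{cases}
$$
For every $h<1/2$ we also show that the max-plus equilibria determine the actual number of Nash equilibria up to a factor bounded in probability (Theorem~\ref{typ}). This number is typically $n^{(\ln2)/2+o(1)}$, far below its mean.

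Section 2 contains the definitions and the facts on best response cycles that we need. The uniform bound is proved in Section 3. Sections 4 and 5 treat the mean and the typical number of Nash equilibria, and Section 6 concludes.

\section{Max-plus equilibria and random games: preliminaries}

Let $X$ and $Y$ be disjoint copies of $[n]=\{1,\dots,n\}$, $n\ge2$, and let $p=(p_1,p_2):X\times Y\to\R^2$ be a game. A possibility capacity $\mu\in\Delta Y$ is given by a density $[\mu]:Y\to[0,1]$ with maximum $1$, through $\mu(F)=\max_{j\in F}[\mu](j)$. Its support is the set where $[\mu]>0$. The max-plus payoff of the first player is
$$
P_1(i,\mu)=\int_Y^{\vee+}p_1(i,\cdot)\,d\mu=\max_{j\in Y}\bigl(p_1(i,j)+\ln[\mu](j)\bigr),
$$
and $P_2(j,\nu)$ is defined in the same way for $\nu\in\Delta X$.

\begin{df}\cite{R}
A pair $(\nu,\mu)\in\Delta X\times\Delta Y$ is a {\it max-plus equilibrium} if the support of $\nu$ consists of maximizers of $P_1(\cdot,\mu)$ and the support of $\mu$ consists of maximizers of $P_2(\cdot,\nu)$.
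\end{df}

Some restriction on the capacities is needed here, because the pair of smallest capacities is an equilibrium under uncertainty in every game. Incidentally, this pair gives a negative answer to \cite[Problem 1]{R}: in the game of \cite[Example 1]{R} it yields $0$ to the first player, who gets $1$ by switching to the greatest capacity.

For $0<h<1$ we denote by $p^h$ the ordinary bimatrix game with matrices $A=(a_{ij})$ and $B=(b_{ji})$, where
$$
a_{ij}=e^{p_1(i,j)/h},\qquad b_{ji}=e^{p_2(i,j)/h}.
$$
Each player chooses a row of his own matrix. A mixed strategy $\sigma$ is compared with the possibility capacity that has density $(\sigma/\max\sigma)^h$.

From now on the $2n^2$ payoffs are independent standard exponential variables. Hence $\Pp(a_{ij}>x)=x^{-h}$ for $x\ge1$. We ignore events of probability zero. The letters $c,C$ denote positive constants, which are absolute in Sections 2 and 3 and may depend on $h$ afterwards. We write $(n)_k=n!/(n-k)!$ and
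$$
q_k=(n)_k/n^k\le e^{-k(k-1)/(2n)}.
$$

\begin{df}
A set $S\subset X$ is a {\it basis} for a nonempty set $T\subset Y$ if $|S|=|T|$, the vector $y=A_{ST}^{-1}\one$ is positive, and $A_{XT}\,y\le\one$. Bases for subsets of $X$ are defined by means of $B$.
\end{df}

The game $p^h$ is almost surely nondegenerate. So its Nash equilibria are determined by their supports, and $(S,T)$ is the pair of supports of an equilibrium if and only if each of $S$, $T$ is a basis for the other (see \cite{vS}). The strategy of the second player is then proportional to $y$. We denote the set of these pairs by $\Eq_h$, and the set of pairs of supports of max-plus equilibria by $\Eq_0$.

Let $r_1:Y\to X$ and $r_2:X\to Y$ be the pure best response maps. They are independent uniform random maps. By a {\it cycle} we mean a cycle of the self-map of $X\cup Y$ that they form, and $\zeta$ is the number of cycles. Put $M_j=\max_ia_{ij}$. The following description is a case of \cite[Section 3]{AGM}.

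\begin{lemma}\label{cyc}
For nonempty $S\subset X$ and $T\subset Y$ the following conditions are equivalent:
\begin{enumerate}
\item $(S,T)\in\Eq_0$;
\item $S\subset r_1(T)$ and $T\subset r_2(S)$;
\item $S\cup T$ is a union of cycles.
\end{enumerate}
The equilibrium with these supports is unique, and $[\mu](j)^{1/h}$ is proportional to $1/M_j$ on $T$. In particular, $|\Eq_0|=2^\zeta-1$.
\end{lemma}

\begin{proof}
The maximizers of $P_1(\cdot,\mu)$ are the points $r_1(j)$, where $j$ maximizes $M_j^h[\mu](j)$. So (1) implies (2). Condition (2) forces $r_1:T\to S$ and $r_2:S\to T$ to be bijections, which is (3). Under (3), capacities with supports $S$ and $T$ form an equilibrium exactly when $M_j^h[\mu](j)$ is constant on $T$ and the analogous condition holds for $\nu$.
\end{proof}

It follows that $\E|\Eq_0|=\sum_kq_k^2\sim\frac12\sqrt{\pi n}$.

We recall a standard fact. Mark $d$ out of $m$ points. In a uniform permutation of the $m$ points, the number $\chi$ of cycles without marked points is distributed as a sum of independent Bernoulli variables with means $1/i$, $d<i\le m$. To see this, insert the points one at a time, the marked ones first. Since $(1-\frac1{2i})^2\le\frac i{i+1}$, we have
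\begin{equation}\label{perm}
\E\,2^{-\chi}\le\sqrt{(d+1)/(m+1)}.
\end{equation}

\begin{lemma}\label{map}
Fix $S\subset X$ and $T\subset Y$, and let $\zeta'$ be the number of cycles disjoint from $S\cup T$.
\begin{enumerate}
\item $\Pp(\zeta'=0)\le(|S|+|T|)/n$.
\item If $|S|=|T|=k$, then $\E\,2^{-\zeta'}\le5\sqrt{(k+\sqrt n)/n}$.
\item The number $K$ of points of $Y$ lying on cycles satisfies $\E K^2\le Cn$, and $(\zeta-\frac12\ln n)/\sqrt{\frac12\ln n}$ converges in law to a standard normal variable.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $J$ be the matrix indexed by the points outside $S\cup T$, with entry $1/n$ for points of different players and $0$ otherwise. Expanding the determinant over families of disjoint cycles, we get
$$
\Pp(\zeta'=0)=\E\sum_m(-1)^m\binom{\zeta'}m=\det(I-J)=1-\Bigl(1-\frac{|S|}n\Bigr)\Bigl(1-\frac{|T|}n\Bigr).
$$

(2) Let $K'$ be the number of points of $Y$ on the $\zeta'$ cycles. Summing over the possible unions of these cycles and applying (1) to the remaining points, we obtain
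\begin{equation}\label{K}
\Pp(K'=m)\le 2q_m^2(k+m)/n.
\end{equation}
Given $K'=m$, the variable $\zeta'$ is the number of cycles of a uniform permutation of $m$ points. Put $x=n/(k+\sqrt n)\le\sqrt n$. By \eqref{perm} and \eqref{K},
$$
\E\,2^{-\zeta'}\le x^{-1/2}+\frac2x\sum_{m+1\le x}(m+1)^{-1/2}\le5x^{-1/2}.
$$

(3) For $k=0$, inequality \eqref{K} shows that $\E K^2\le Cn$ and that $\ln K-\frac12\ln n$ is bounded in probability. It remains to apply the central limit theorem to the Bernoulli variables above.
\end{proof}

\section{Uniform dequantization}

For $T\subset Y$ we define the {\it load} of row $i$ and the set of {\it heavy} rows by
$$
\ell_i(T)=\sum_{j\in T,\ r_1(j)\ne i}a_{ij}/M_j,\qquad H_1(T)=\{i\in X\mid\ell_i(T)\ge1\}.
$$
Put $\hat r_1(T)=r_1(T)\cup H_1(T)$. The sets $H_2(S)$ and $\hat r_2(S)$ are defined by means of $B$. The second part of the next lemma uses the argument of \cite[Lemma 4.3]{AGM}.

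\begin{lemma}\label{load}
Every basis for $T$ is contained in $\hat r_1(T)$. If $r_1$ is injective on $T$ and $H_1(T)=\emptyset$, then $r_1(T)$ is a basis for $T$, and its vector $y$ satisfies $1-\ell_{r_1(j)}(T)\le M_jy_j\le1$.
\end{lemma}

\begin{proof}
Put $z_j=M_jy_j$. For any basis, the inequality in row $r_1(j)$ gives $z_j\le1$. So a row outside $\hat r_1(T)$ satisfies $\sum_ja_{ij}y_j\le\ell_i(T)<1$ and is not in the basis.

In the second statement the equations read $(I+F)z=\one$, where $F\ge0$ has row sums $\ell_{r_1(j)}(T)<1$. Hence $z=\sum_{m\ge0}F^{2m}(\one-F\one)\ge\one-F\one>0$ and $z=\one-Fz\le\one$. The remaining rows satisfy their inequalities as before.
\end{proof}

Put $\theta_j=1/(M_j^h-1)$. These variables are independent of each other and of $r_1$, and $\Pp(\theta_j>x)=(1+x)^{-n}$. Thus $\E\theta_j=1/(n-1)$, and $\E\theta_j^4\le C/n^4$ for $n\ge5$.

\begin{lemma}\label{heavy}
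Let $h\le1/2$, $0\le\eta\le1/2$ and $\Theta=\sum_{j\in T}\theta_j$. Given $r_1$ and all $M_j$, the loads of different rows are independent and
$$
\Pp(\ell_i(T)\ge1-\eta)\le8h\eta\Theta+48h^2\Theta^2.
$$
Given $r_1$ alone, the same inequality holds with $|T|/(n-1)$ in place of $\Theta$.
\end{lemma}

\begin{proof}
Under the first conditioning, the ratios $a_{ij}/M_j$ with $i\ne r_1(j)$ are independent and have densities at most $\theta_jhx^{-h-1}$ on $(0,1)$. Under the second, the ratios in one row are independent and the bound holds with $\E\theta_j$. So it suffices to treat the first case.

Denote the summands of $\ell=\ell_i(T)$ by $v_j$. Then $\E v_j\le2h\theta_j$, and the density of $v_j$ on $[1/4,1)$ is at most $8h\theta_j$. Conditioning on $\ell-v_j$, we get
$$
\Pp(v_j\ge1/4,\ \ell\ge1-\eta)\le8h\theta_j(\eta+2h\Theta).
$$
If all $v_j<1/4$ and $\ell\ge1/2$, then $\sum_{j\ne l}v_jv_l\ge\ell(\ell-1/4)\ge1/8$. By Markov's inequality this has probability at most $8(2h\Theta)^2$. Adding the bounds proves the lemma.
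\end{proof}

\begin{theorem}\label{unif}
There is an absolute constant $C$ such that for all $n$ and all $h\in(0,1)$ the following holds with probability at least $1-Ch^2$. We have $\Eq_h=\Eq_0$. Moreover, if $\sigma$ is the strategy of a player in a Nash equilibrium of $p^h$ and $\mu$ is the corresponding capacity in the max-plus equilibrium with the same supports, then
$$
h^{h}\,[\mu]\le(\sigma/\max\sigma)^h\le h^{-h}\,[\mu].
$$
\end{theorem}

\begin{proof}
We may assume that $h\le1/120$. For $n\le4$, Lemma~\ref{heavy} shows that all loads are below $1-h$ with probability $1-O(h^2)$, and Lemmas~\ref{cyc} and~\ref{load} give the result. Let $n\ge5$.

The maps $\hat r_1,\hat r_2$ are monotone. So there is a greatest pair $(S^*,T^*)$ with $S^*\subset\hat r_1(T^*)$ and $T^*\subset\hat r_2(S^*)$, and both inclusions are equalities. This pair contains all cycles and, by Lemma~\ref{load}, all pairs from $\Eq_h$. If $H_1(T^*)=H_2(S^*)=\emptyset$, then $\Eq_h=\Eq_0$ by Lemmas~\ref{cyc} and~\ref{load}. Let $\omega$ be the probability that one of these two sets is nonempty.

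For fixed $S$ and $T$, the equality $(S^*,T^*)=(S,T)$ implies that $\hat r_1(T)=S$, that $\hat r_2(S)=T$, and that no cycle is disjoint from $S\cup T$. These three events depend on disjoint sets of columns of $A$ and $B$. Put $f_i(k)=|\hat r_i([k])|$ and $D_i(k)=|H_i([k])|$. Symmetry and Lemma~\ref{map}(1) give
$$
\omega\le\sum_{k,l\ge1}\frac{k+l}n\,\Pp\bigl(f_1(k)=l,\ f_2(l)=k,\ D_1(k)+D_2(l)>0\bigr).
$$
At the cost of a factor $2$ we keep only the terms with $l\ge k$. Write $D=D_1(k)$ and $Q=k-|r_1([k])|$, so that $k\le l\le k-Q+D$. If $D=0$, then $l=k$ and $Q=0$. Otherwise $D\ge Q$ and $k+l\le3kD$. Therefore
\begin{equation}\label{om}
\omega\le\sum_{k=1}^n\frac{6k}n\Bigl(q_k\,\E D_2(k)+\E[D;\,D\ge Q]\Bigr).
\end{equation}
By Lemma~\ref{heavy}, $\E D_2(k)\le Ch^2k^2/n$.

We claim that $\E\,2^{-Q}\le2e^{-k^2/(20n)}$. This is trivial for $k<10$. For $k\ge10$, count the indices $j\in(k/2,k]$ such that either $|r_1([j-1])|<k/5$ or $r_1(j)\in r_1([j-1])$. Given the past, each index is counted with probability at least $k/(5n)$. If the first alternative ever occurs, then $Q\ge k/5$. Otherwise $Q$ is at least the count. Hence $\E\,2^{-Q}\le2^{-k/5}+(1-\frac k{10n})^{k/2}$, and the claim follows.

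Condition on $r_1$ and all $M_j$. Then $D$ is a sum of independent indicators with total mean at most $\lambda=48h^2n\Theta^2$, where $\Theta=\theta_1+\dots+\theta_k$. So the conditional value of $\E[D;\,D\ge Q]$ is at most
$$
\min\{\lambda,\ 2^{-Q}\,\E[D2^D]\}\le\min\{\lambda,\ 2^{1-Q}\lambda e^\lambda\}.
$$
If $\Theta\le2\E\Theta$, then $\lambda\le300h^2k^2/n\le k^2/(40n)$, and we use the second bound. Otherwise we use the first one, together with
$$
\E[\Theta^2;\,\Theta>2\E\Theta]\le4\,\E(\Theta-\E\Theta)^4/(\E\Theta)^2\le C/n^2.
$$
Thus
$$
\E[D;\,D\ge Q]\le Ch^2\Bigl(\frac{k^2}ne^{-k^2/(40n)}+\frac1n\Bigr),
$$
and \eqref{om} yields $\omega\le Ch^2$.

Finally, let $S_0\cup T_0$ be the union of all cycles. Condition on $r_1,r_2$ and apply Lemma~\ref{heavy} with $\eta=h$. The probability that $\ell_i(T_0)\ge1-h$ for some $i\in S_0$ is at most $Ch^2\,\E K^2/n=O(h^2)$. Outside this event and the previous one, Lemma~\ref{load} gives $h\le M_jy_j\le1$ in every equilibrium. By Lemma~\ref{cyc} this implies the required inequality for the second player. The first player is treated in the same way.
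\end{proof}

\section{The mean number of Nash equilibria}

Let $N_k$ be the expected number of bases for $[k]$. By symmetry and the independence of $A$ and $B$,
\begin{equation}\label{sq}
\E|\Eq_h|=\sum_{k=1}^nN_k^2.
\end{equation}
Clearly $N_1=1$. For $k\ge2$ we express $N_k$ by an integral. The first step is the change of variables customary for random polytopes \cite{RS}; see \cite{M}, \cite{BVV} for related methods in random games. We then compare a determinant with a permanent and use a triangular substitution of Rosenblatt's type \cite{Ro}.

For a positive vector $t=(t_1,\dots,t_k)$ put $y_j=t_j^{1/h}$. Let $\xi=(\xi_1,\dots,\xi_k)$ have independent coordinates with densities $t_jhx^{-h-1}$ on $(y_j,\infty)$, so that $\xi_j$ is distributed as $a_{ij}y_j$. Put
$$
Z_j=\xi_1+\dots+\xi_j,\qquad R_j=Z_k-\xi_j,\qquad\tau_j=t_1+\dots+t_j,\qquad\tau=\tau_k.
$$
Let $\varphi(x)=(1-x)^{-h}$ for $0\le x<1$ and $\varphi(x)=0$ for $x\ge1$. For $t\in(0,1)^k$ define
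\begin{align*}
G&=\Pp(Z_k\le1),& g_j&=\E[\varphi(R_j);\,R_j<1-y_j],\\
u_j&=\Pp(Z_{j-1}\le1<Z_j),& g_j^\circ&=\E[\varphi(Z_{j-1});\,Z_{j-1}<1-y_j],
\end{align*}
and
$$
d\Pi=(n)_k\,G^{n-k}\prod_jg_j^\circ\,dt,\qquad L=\prod_j\frac{g_j}{g_j^\circ}.
$$
If $\sum y_j\ge1$, then all $g_j$ vanish and we put $L=0$.

If $\sum y_j<1$, let $\Pp_t$ be the law of the following $n\times k$ matrix with independent rows. For $j\le k$, row $j$ is obtained by weighting the law of $\xi$ with the density $\varphi(R_j)1_{\{R_j<1-y_j\}}/g_j$ and then replacing $\xi_j$ by $1-R_j$. The other rows are copies of $\xi$ conditioned on $Z_k\le1$. We denote the upper $k\times k$ block by $W$ and put $\rho=|\det W|/\per W\in[0,1]$, where $\per$ is the permanent.

\begin{lemma}\label{form}
\begin{enumerate}
\item $\Pi$ is a probability measure. Under $\Pi$, the variables $u_1,\dots,u_k$ are distributed as the first $k$ spacings of $n$ uniform points in $[0,1]$.
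\item Let $\Psi\ge0$ be a measurable function of an $n\times k$ matrix, invariant under positive scalings of columns and permutations of the first $k$ rows. Then
$$
\binom nk\E\bigl[\Psi(A_{X[k]});\ [k]\text{ is a basis for }[k]\bigr]=\int\E_t[\Psi\rho]\,L\,d\Pi.
$$
In particular, $N_k=\int\E_t[\rho]\,L\,d\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $G=1-\sum u_j$ and
\begin{equation}\label{u}
u_j=\E\min\{1,\,t_j\varphi(Z_{j-1})\}.
\end{equation}
Thus $u_j$ depends only on $t_1,\dots,t_j$. As a function of $t_j\in(0,1)$ it is absolutely continuous, has derivative $g_j^\circ$, and grows from $0$ to $1-\sum_{l<j}u_l$. Substituting successively $u_k,\dots,u_1$ for $t_k,\dots,t_1$, we obtain the density $(n)_k(1-\sum u_j)^{n-k}$ of the spacings.

(2) Write $A_{[k][k]}=W\operatorname{diag}(y)^{-1}$, where the rows of $W$ have sum $1$, and use $y$ and $(W_{ij})_{j<k}$ as coordinates. Passing from $W_{ij}$ to $a_{ij}$ for $j<k$ contributes $\prod_{j<k}y_j^{-k}$ to the Jacobian. With these $a_{ij}$ fixed, $\partial a_{ik}/\partial y_j=-a_{ij}/y_k$ for all $j\le k$. So the Jacobian equals $|\det W|\prod_jy_j^{-k-1}$. On the event $y>0$ the law of $A_{[k][k]}$ therefore becomes
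$$
|\det W|\,d\lambda_t^{\otimes k}(W)\prod_j\frac{dt_j}{ht_j}.
$$
Here $\lambda_t$ is the measure on $\{w\mid\sum w_j=1\}$ whose density, in any $k-1$ of the coordinates, is the joint density of $\xi$.

Now $|\det W|=\rho\per W$. By symmetry, each of the $k!$ terms of the permanent gives the same integral as $\prod_jW_{jj}$. The measure $w_j\,d\lambda_t(w)$ is $ht_jg_j$ times the law of row $j$ under $\Pp_t$. The conditions on the other $n-k$ rows give the factor $G^{n-k}$. Collecting the factors, we obtain the formula.
\end{proof}

The behaviour of $L$ is governed by the number
\begin{equation}\label{beta}
\beta=\int_0^\infty(1-\varphi(x))\,hx^{-h-1}\,dx=\frac{\Gamma(1-h)^2}{\Gamma(1-2h)}.
\end{equation}
To check the equality, continue the identity
$$
\int_0^1x^{a-1}(\varphi(x)-1)\,dx=\frac{\Gamma(a)\Gamma(1-h)}{\Gamma(a+1-h)}-\frac1a
$$
analytically to $a=-h$. Thus $0<\beta<1$ for $h<1/2$, $\beta=0$ for $h=1/2$, and $\beta<0$ for $1/2<h<1$.

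\begin{lemma}\label{up}
If $h\le1/2$, then $u_j\le t_j$, $g_j\le g_j^\circ$, and
$$
N_k\le\int L\,d\Pi\le\exp\Bigl(-\frac{\beta k(k-1)}{2(n+k)}\Bigr).
$$
\end{lemma}

\begin{proof}
Since $\varphi\ge1$ on $(0,1)$, formula \eqref{beta} gives
\begin{equation}\label{key}
\int_w^1\varphi(x)\,hx^{-h-1}\,dx\le w^{-h}-\beta,\qquad 0<w<1.
\end{equation}
If $z\ge0$ and $s=1-z>y_l$, we rescale and take $w=y_l/s$ to get $\E\varphi(z+\xi_l)\le s^{-h}(1-\beta t_ls^{-h})$. If $s\le y_l$, the expectation is zero. As $\beta\ge0$, in both cases
\begin{equation}\label{super}
\E\varphi(z+\xi_l)\le(1-\beta t_l)\,\varphi(z).
\end{equation}
Hence $\E\varphi(Z_{j-1})\le1$, and $u_j\le t_j$ by \eqref{u}.

In the definition of $g_j$, relax the restriction to $Z_{j-1}<1-y_j$ and integrate out $\xi_k,\dots,\xi_{j+1}$ by \eqref{super}. This gives $g_j\le g_j^\circ\prod_{l>j}(1-\beta t_l)$, and so
$$
L\le\prod_{l=1}^k(1-\beta u_l)^{l-1}.
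$$
The spacings have a Dirichlet law, which is negatively associated \cite{JP}. In particular, the mean of a product of nonnegative nonincreasing functions of distinct coordinates is at most the product of the means. Since $\Pi(u_l>x)=(1-x)^n$, for $1\le m<k$ we have
$$
\int(1-\beta u_{m+1})^m\,d\Pi=1-\beta m\int_0^1(1-\beta x)^{m-1}(1-x)^n\,dx\le1-\frac{\beta m}{n+m}.
$$
Multiplying these inequalities completes the proof.
\end{proof}

The lower bound requires expansions for small $\tau$.

\begin{lemma}\label{small}
Let $0<h<1$. As $\tau\to0$, the following hold uniformly in $k\ge1$ and $t$.
\begin{enumerate}
\item The density of $Z_k$ equals $(1+o(1))\tau hx^{-h-1}$, uniformly in $x\in[1/2,1]$.
\item For each fixed $\delta\in[0,1/2]$ we have $\E[\varphi(Z_k);\,Z_k\le1-\delta]=1-(\beta_\delta+o(1))\tau$, where $\beta_\delta=\beta+\int_{1-\delta}^1\varphi(x)hx^{-h-1}dx$.
\end{enumerate}
\end{lemma}

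\begin{proof}
We have $\E\min\{Z_k,1\}\le\tau/(1-h)$, so $Z_k\to0$ in probability, uniformly.

(1) Put $m_j=\max_{l\ne j}\xi_l$, with $m_1=0$ if $k=1$. Distinguishing the largest summand, we write the density at $x$ as
$$
\sum_jht_j\,\E\bigl[(x-R_j)^{-h-1};\ x-R_j>\max\{m_j,y_j\}\bigr].
$$
The variable under the expectation tends to $x^{-h-1}$ in probability and is at most $16+m_j^{-h-1}1_{\{R_j>1/4\}}$. For $\tau\le1$ and $v>0$, the inequality $e^s\le1+2s$ on $[0,1]$ gives
$$
\Pp(m_j\le v,\ R_j>\tfrac14)\le e^{-1/(4v)}\prod_{l\ne j}\E[e^{\xi_l/v};\,\xi_l\le v]\le\exp\Bigl(-\frac1{4v}+\frac{2v^{-h}}{1-h}\Bigr).
$$
Since $h<1$, the majorant has uniformly bounded second moment. This proves (1).

(2) Take a Lipschitz function $\psi$ equal to $\varphi$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Then
$$
\E\psi(Z_j)-\E\psi(Z_{j-1})=t_j\,\E\int_{y_j}^\infty\bigl(\psi(Z_{j-1}+x)-\psi(Z_{j-1})\bigr)hx^{-h-1}dx.
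$$
The difference in the integrand is $O(\min\{x,1\})$. By dominated convergence and summation over $j$,
$$
\E\psi(Z_k)=1+\tau\int_0^\infty(\psi(x)-1)hx^{-h-1}dx+o(\tau).
$$
The function $\varphi1_{[0,1-\delta]}-\psi$ is integrable and vanishes outside $[1/2,1]$, so (1) applies to it. Adding the two expansions gives (2).
\end{proof}

Suppose that $k\to\infty$ and $k/n\to0$. The spacings are independent exponential variables divided by their sum. By the law of large numbers, on a set of $\Pi$-measure $1-o(1)$ we have $u_1+\dots+u_j=j/n+o(k/n)$ uniformly in $j\le k$. On this set $G\to1$, and $\tau\to0$ because $G\le\prod(1-t_j)\le e^{-\tau}$. By \eqref{u}, $t_jG\le u_j\le t_j\E\varphi(Z_{j-1})$, so Lemma~\ref{small} gives $u_j=(1+o(1))t_j$. Hence on this set
\begin{equation}\label{lln}
\tau_j=j/n+o(k/n)\quad\text{uniformly in }j\le k.
\end{equation}
We call such vectors $t$ {\it typical}. They satisfy $\max t_j=o(\tau)$.

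We also need a bound for $\rho$. Let $V$ be the sum of $\prod_jW_{j\pi(j)}/W_{jj}$ over all permutations $\pi\ne\mathrm{id}$. Then $\rho\ge\max\{0,\frac{1-V}{1+V}\}\ge1-2V^s$ for $0<s\le1$. Suppose that the rows of $W$ are independent and that $\E(W_{jl}/W_{jj})^s\le\Lambda t_l$ for all $j\ne l$. The function $x^s$ is subadditive, and at most $m!$ permutations move exactly a given set of $m$ points. Therefore
\begin{equation}\label{rho}
\E\rho\ge1-2\sum_{m\ge2}(\Lambda\tau)^m.
\end{equation}

\begin{lemma}\label{low}
Let $0<h<1$ and $\varepsilon>0$. There are $\kappa>0$ and $k_0$ such that
$$
N_k\ge(1-\varepsilon)\exp\bigl(-(\beta+\varepsilon)k^2/(2n)\bigr)\quad\text{for }k_0\le k\le\kappa n.
$$
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $\beta_\delta<\beta+\varepsilon/4$. Let $k\to\infty$, $k/n\to0$, and let $t$ be typical. Put $g_j^\delta=\E[\varphi(R_j);\,R_j\le1-\delta]=1+o(1)$. The event that all $W_{jj}\ge\delta$ has $\Pp_t$-probability $\prod_jg_j^\delta/g_j$. Given this event, the rows are independent, and for $l\ne j$ the mean of $W_{jl}/W_{jj}$ is at most
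$$
\delta^{-1-h}\,\E[\xi_l;\,\xi_l\le1]/g_j^\delta\le\Lambda t_l,
$$
where $\Lambda$ depends only on $h$ and $\delta$. By \eqref{rho},
$$
\E_t[\rho]\,L\ge(1-o(1))\prod_jg_j^\delta/g_j^\circ.
$$
Lemma~\ref{small}(2) and \eqref{lln} give $\ln g_j^\delta=-\beta_\delta k/n+o(k/n)$ and $\ln g_j^\circ\le-\beta j/n+o(k/n)$. So the logarithm of the product is at least $-(\beta_\delta-\beta/2+o(1))k^2/n$. Integrating over typical $t$ proves the lemma.
\end{proof}

At $h=1/2$ the term of order $k^2/n$ vanishes, and we compute the next one.

\begin{lemma}\label{crit}
Let $h=1/2$. Then $N_k\le e^{-ck^3/n^2}+C/k$ for all $k\le n$. If $n\to\infty$ and $k/n^{2/3}\to x\in(0,\infty)$, then $N_k\to e^{-\pi x^3/6}$.
\end{lemma}

\begin{proof}
The integral in \eqref{key} now equals $\sqrt{(1-w)/w}$. Hence $\E\varphi(z+\xi_j)=\varphi(z)-\psi_j(1-z)$, where $\psi_j(s)=0$ for $s\le0$ and
$$
\psi_j(s)=s^{-1/2}\Bigl(1-\sqrt{\max\{0,1-t_j^2/s\}}\Bigr)\quad\text{for }s>0.
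$$
Thus $1-\E\varphi(Z_k)=\sum_j\E\psi_j(1-Z_{j-1})$. Let $\tau\to0$.

On $[1/2,1]$ the function $\psi_j/t_j^2$ is bounded, and it tends to $1/2$ as $s\to1$ and $t_j\to0$. So this range of $s$ contributes $(\frac12+o(1))t_j^2$ to the $j$-th term. Next, $\int_0^\infty\psi_j=\pi t_j$, and the probability density $\psi_j/(\pi t_j)$ concentrates at $0$. By Lemma~\ref{small}(1), the range $s<1/2$ contributes $(\frac\pi2+o(1))t_j\tau_{j-1}$. We obtain
\begin{equation}\label{second}
1-\E\varphi(Z_k)=\frac\pi2\sum_{l<j}t_lt_j+\frac12\sum_jt_j^2+o(\tau^2).
\end{equation}

It follows that $\E\varphi(Z_k)\le1-c\min\{\tau,1\}^2$ for all positive vectors $t$. Indeed, \eqref{second} gives this for $\tau$ at most some $\tau_*>0$. Deleting summands from $Z_k$ can only increase $\E\varphi(Z_k)$. If $\tau>\tau_*$, we keep either a family of $t_j$ with sum in $[\tau_*/2,\tau_*]$, or a single $t_j>\tau_*/2$, for which $\E\varphi(\xi_j)=\sqrt{\max\{0,1-t_j^2\}}$.

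As in Lemma~\ref{up}, relax the restriction in $g_j$ to $Z_{j-1}<1-y_j$ and condition on $Z_{j-1}$. Apply the last bound to the variables $\xi_l/(1-Z_{j-1})$, $l>j$, whose parameters are at least $t_l\ge u_l$. For $j\le k/2$ we get $g_j\le(1-cU^2)g_j^\circ$, where $U=\sum_{l>k/2}u_l$. So $L\le\exp(-c\lfloor k/2\rfloor U^2)$. By Chebyshev's inequality, $\Pi(U<\frac k{4(n+1)})\le C/k$. This proves the first statement.

Now let $k/n^{2/3}\to x$ and let $t$ be typical. By Lemma~\ref{small}(1), dropping the restrictions in $g_j$ and $g_j^\circ$ changes them by $O(\tau t_j)=o(\tau^2)$. So \eqref{lln} and \eqref{second} give
$$
\ln L=-\frac\pi4\sum_{j=1}^k\frac{k^2-j^2}{n^2}+o\Bigl(\frac{k^3}{n^2}\Bigr)\longrightarrow-\frac{\pi x^3}6.
$$
It remains to show that $\E_t\rho\to1$. We may assume that all $t_j\ge u_j\ge n^{-3}$, since this fails on a set of measure at most $k/n^2$. For $l\ne j$ put $s=1-R_j+\xi_l$, which is independent of $\xi_l$. Then
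\begin{align*}
\E_t\sqrt{W_{jl}/W_{jj}}&=\frac{t_l}{2g_j}\,\E\Bigl[\int_{y_l}^{s-y_j}\frac{dv}{v(s-v)};\ s>y_j+y_l\Bigr]\\
&\le Ct_l\ln n\cdot\E[1/s;\ s>n^{-6}].
\end{align*}
By Lemma~\ref{small}(1), the last expectation is at most $2+C\tau\ln n=O(1)$. Thus \eqref{rho} applies with exponent $1/2$ and $\Lambda=C\ln n$, and $\Lambda\tau\to0$. Since $\rho L\le1$ everywhere, the remaining $t$ contribute $o(1)$ to $N_k$.
\end{proof}

\begin{theorem}\label{mean}
Fix $h\in(0,1)$ and let $n\to\infty$. The expected number of Nash equilibria of $p^h$ behaves as follows.
\begin{enumerate}
\item If $h<1/2$, then $\E|\Eq_h|\sim\frac12\sqrt{\pi n/\beta}$, where $\beta=\Gamma(1-h)^2/\Gamma(1-2h)$. Equivalently, $\E|\Eq_h|/\E|\Eq_0|\to\beta^{-1/2}$.
\item If $h=1/2$, then $\E|\Eq_h|\sim\Gamma(4/3)(3/\pi)^{1/3}n^{2/3}$.
\item If $1/2<h<1$, then $\E|\Eq_h|\ge e^{cn}$ for some $c=c(h)>0$ and all large $n$.
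\end{enumerate}
Moreover, $\E|\Eq_h|\le n$ for every $n$ and every $h\le1/2$.
\end{theorem}

\begin{proof}
We use \eqref{sq}. Let $h<1/2$. By Lemmas~\ref{up} and~\ref{low}, $N_k^2\to e^{-\beta x^2}$ when $k/\sqrt n\to x>0$, and always $N_k^2\le e^{-\beta k(k-1)/(2n)}$. Dominated convergence gives $\E|\Eq_h|/\sqrt n\to\int_0^\infty e^{-\beta x^2}dx$, which is (1).

For $h=1/2$, Lemma~\ref{crit} gives in the same way $\E|\Eq_h|/n^{2/3}\to\int_0^\infty e^{-\pi x^3/3}dx$. The terms $C/k$ do not matter, since their squares have a bounded sum. This is (2).

For $h>1/2$ we have $\beta<0$, and (3) follows from Lemma~\ref{low} with $\varepsilon<\min\{1,|\beta|\}$ and $k=\lfloor\kappa n\rfloor$. The last statement holds because $N_k\le1$ by Lemma~\ref{up}.
\end{proof}

\section{The typical number of Nash equilibria}

We now compare $\Eq_h$ and $\Eq_0$ in one and the same game, for any $h<1/2$. The {\it defect} of a pair $(S,T)$ is
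$$
d(S,T)=|S\setminus r_1(T)|+|T\setminus r_2(S)|.
$$
It counts the strategies in use that are not best responses to any pure strategy used by the opponent. By Lemma~\ref{cyc}, a pair from $\Eq_h$ belongs to $\Eq_0$ if and only if its defect is zero. Let $N_k'$ be the expected sum of $|S\setminus r_1([k])|$ over all bases $S$ for $[k]$.

\begin{lemma}\label{defect}
If $h<1/2$, then $N_k'\le C(k^2/n)\,e^{-ck^2/n}$.
\end{lemma}

\begin{proof}
We have $N_1'=0$. For $k\ge2$ apply Lemma~\ref{form} to the number $\Psi$ of those among the first $k$ rows that contain no column maximum. It is at most the number of $j$ for which $W_{jj}$ is not the largest entry of column $j$.

Let $\tau$ be smaller than a suitable constant. Then $g_j\ge G\ge1/2$ and Lemma~\ref{small}(1) applies. Fix $j$ and $w\in(0,1)$. In each of the last $n-k$ rows, the $j$-th entry exceeds $w$ with $\Pp_t$-probability at most $2t_j(w^{-h}-1)$. For a row $l\le k$, $l\ne j$, inequalities \eqref{super} and \eqref{key} bound this probability by
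$$
2\,\E[\varphi(R_l);\,\xi_j>w]\le2\,\E[\varphi(\xi_j);\,\xi_j>w]\le2t_jw^{-h}.
$$
Since the rows are independent, $\E_t\Psi\le\sum_j2t_j\bigl(n\,\E_t[W_{jj}^{-h}-1]+k\bigr)$.

The function $\varphi^2-\varphi$ is $O(x)$ on $[0,1/2]$, and it is integrable on $[1/2,1]$ because $2h<1$. Hence
$$
\E_t[W_{jj}^{-h}-1]\le2\,\E[\varphi^2(R_j)-\varphi(R_j)]\le C\tau.
$$
So $\E_t\Psi\le C(n\tau^2+k\tau)$ for small $\tau$. For all other $t$ we use $\Psi\le n$. As $1-G\ge1-e^{-\tau}$, in both cases
$$
\E_t\Psi\le C\bigl(n(1-G)^2+k^2/n\bigr).
$$
By Lemma~\ref{form}(1), $\int(1-G)^4d\Pi\le Ck^4/n^4$. Since $\rho\le1$ and $L\le1$, the Cauchy--Schwarz inequality gives $N_k'\le C(k^2/n)(\int L\,d\Pi)^{1/2}$. It remains to apply Lemma~\ref{up}.
\end{proof}

The mean of $|\Eq_h|$ is inflated by rare games with many cycles. The weight $2^{-\zeta}$ removes this effect.

\begin{lemma}\label{weight}
If $h<1/2$, then $\E\bigl[2^{-\zeta}\sum_{(S,T)\in\Eq_h}\sqrt{d(S,T)}\,\bigr]\le C$ for all $n$.
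\end{lemma}

\begin{proof}
Fix $S$ and $T$ of size $k$. The event $(S,T)\in\Eq_h$ and the defect $d$ depend only on $A_{XT}$ and $B_{YS}$. So they are independent of the number $\zeta'$ of cycles disjoint from $S\cup T$.

Given these two matrices, choose bijections $\alpha_1:T\to S$ and $\alpha_2:S\to T$ that differ from $r_1$ and $r_2$ at $d$ points in total. Mark $i\in S$ if $\alpha_2$ differs from $r_2$ at $i$, or if $\alpha_1$ differs from $r_1$ at $\alpha_2(i)$. At most $d$ points are marked.

Now permute the rows of $A_{ST}$ by an independent uniform permutation $\pi$ of $S$. This changes neither the law of the game, nor the event $(S,T)\in\Eq_h$, nor $d$, nor $\zeta'$. The permutation $\pi\alpha_1\alpha_2$ is uniform. Each of its cycles without marked points gives a best response cycle of the new game inside $S\cup T$. By \eqref{perm}, Lemma~\ref{map}(2) and the inequality $\sqrt{d(d+1)}\le2d$,
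$$
\E\bigl[2^{-\zeta}\sqrt d;\,(S,T)\in\Eq_h\bigr]\le10\sqrt{\frac{k+\sqrt n}{kn}}\ \E\bigl[d;\,(S,T)\in\Eq_h\bigr].
$$
The sum of the last expectations over all pairs of size $k$ is $2N_kN_k'\le2N_k'$. By Lemma~\ref{defect}, the total is at most
$$
\frac C{\sqrt n}\sum_{k\ge1}\sqrt{1+\frac{\sqrt n}k}\ \frac{k^2}n\,e^{-ck^2/n},
$$
which is bounded in $n$.
\end{proof}

\begin{theorem}\label{typ}
Fix $h\in(0,1/2)$ and $\varepsilon>0$. There is a constant $D$ such that for all large $n$, with probability at least $1-\varepsilon$,
$$
|\Eq_0|/D\le|\Eq_h\cap\Eq_0|\le|\Eq_h|\le D\,|\Eq_0|,
$$
and at most $\varepsilon|\Eq_h|$ Nash equilibria have defect greater than $D$. Consequently
$$
\frac{\log_2|\Eq_h|-\frac12\ln n}{\sqrt{\frac12\ln n}}
$$
converges in law to a standard normal variable.
\end{theorem}

\begin{proof}
The expected number of cycles with $m$ points in $Y$ is $q_m^2/m$. Fix $\eta>0$ and call a cycle short if $m\le\eta^2\sqrt n$. With probability at least $1-\eta$, the short cycles contain at most $\eta\sqrt n$ strategies of each player. In that case Lemma~\ref{heavy}, applied given $r_1$ and $r_2$, shows that their union has a heavy row in $A$ or $B$ with probability at most $C\eta^2$. If there is no such row, then every nonempty union of short cycles belongs to $\Eq_h$ by Lemma~\ref{load}.

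Let $\zeta''$ be the number of cycles that are not short. Its mean is at most $C/\eta^2$. We have shown that $|\Eq_h\cap\Eq_0|\ge2^{\zeta-\zeta''}-1$ with probability $1-O(\eta)$. Since $\zeta\to\infty$ in probability and $\eta$ is arbitrary, $2^\zeta/|\Eq_h\cap\Eq_0|$ is bounded in probability as $n\to\infty$.

Put $\Sigma=\sum_{(S,T)\in\Eq_h}\sqrt{d(S,T)}$. By Lemma~\ref{weight}, $\Sigma/2^\zeta$ is bounded in probability, and hence so is $\Sigma/|\Eq_h|$. We have $|\Eq_h\setminus\Eq_0|\le\Sigma$, and at most $\Sigma/\sqrt D$ equilibria have defect greater than $D$. Together with $|\Eq_0|=2^\zeta-1$, this proves the first assertions. In particular, $\log_2|\Eq_h|-\zeta$ is bounded in probability, and the limit law follows from Lemma~\ref{map}(3).
\end{proof}

Part (3) of Theorem~\ref{mean} concerns only the mean. We have not determined the typical number of equilibria for $h\ge1/2$, and its threshold need not be the same.

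\begin{problem}
Is $|\Eq_h|/|\Eq_0|$ bounded in probability for some $h>1/2$? For which $h$ is $|\Eq_h|$ exponentially large with probability tending to one?
\end{problem}

\section{Conclusion}

For two-player games with independent exponential payoffs, the max-plus equilibria describe the Nash equilibria of an ordinary game at a fixed positive value of the dequantization parameter, however large the game is. For small $h$ the two sets of supports coincide with probability $1-O(h^2)$. For every $h<1/2$ they have the same size up to a factor bounded in probability, and most Nash equilibria violate the max-plus condition on supports in only a bounded number of strategies. At $h=1/2$ the mean number of Nash equilibria has order $n^{2/3}$, and for $1/2<h<1$ it is exponential. Other payoff distributions, the range $h\ge1$, and games with more than two players are not covered by these results.

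\end{document}
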